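# OBSERVATION COST OF A REGULAR CLOCK: A FIXED FRAME RATE CAN NEARLY SQUARE THE COST OF DETECTING NONEQUILIBRIUM

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fully observed, stationary, irreducible and irreversible finite Markov chain is to be distinguished from every finite hidden detailed-balance model, using snapshots at least $\tau$ apart. We ask what is lost, as $\tau\to\infty$ at a fixed error level, when the snapshots must be equally spaced. For every such chain, the best regular clock at most doubles the exponent of the snapshot cost. The factor two is sharp: for explicit generators with real spectrum, a regular clock costs order $e^{4\tau}$, while the unrestricted exponents approach $2$. Let $\lambda$ be the spectral gap, $\beta$ the decay rate of time asymmetry, and $\gamma$ the largest restricted gap of a reversible completion of the slowest modes. We prove that the regular exponent is $2\min\{\beta,\max\{\gamma,2\lambda\}\}$ if $\beta\le2\lambda$, if at most one nonzero decay rate lies below $\beta$, or if $\gamma$ lies below the second decay rate. When $\gamma$ lies below both the second decay rate and $2\lambda$, we determine the cost up to constants at every large period. Under the same condition, a timing jitter of width $e^{-\xi\tau}$ restores the optimal exponent $2\gamma$ exactly when $\xi\le\gamma-\lambda$. The obstruction is an equilibrium model with hidden telegraph signals tuned to the frame rate.

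**Mathematics Subject Classification (2020).** Primary 62M02; Secondary 60J27, 82C05.
**Keywords.** nonequilibrium detection; detailed balance; periodic sampling; timing jitter; hidden Markov models; nonnormal generators.

## 1. Introduction

Does it matter that a camera takes its frames at equal intervals? A finite Markov network with generator $Q$ runs in its stationary state and is recorded at times at least $\tau$ apart. From the record one must reject every equilibrium explanation, including those with arbitrarily many hidden states. The number of snapshots needed grows exponentially in $\tau$. Existing results on the exponent let the observer vary the gaps, whereas many instruments have a fixed frame rate.

Aznagulov [1] posed the detection problem and solved it for normal generators by measuring time asymmetry. Petkov [8] showed that some nonnormal generators can be detected at a smaller exponent $2\gamma$, because no reversible generator with the same slow mode relaxes as fast as they do. His general test uses the gaps $\tau$ and $\tau+s$ with $s$ fixed. He remarks that the gaps $\tau$ and $2\tau$, which a regular clock supplies, give only the bound $2\max\{\gamma,2\lambda\}$, where $\lambda$ is the slow rate [8, Remark 10.4]. This leaves open whether the loss belongs to the proof or to the clock.

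We show that it belongs to the clock, unless time asymmetry offers a cheaper test. In the notation of Section 2, the results are as follows.

(1) For every irreducible irreversible $Q$, a regular clock has exponent at least $2\min\{\beta,2\lambda\}$. The proof constructs a hidden equilibrium model that imitates the whole record (Lemma 3.3).

(2) The best regular clock has exponent exactly $2\min\{\beta,\max\{\gamma,2\lambda\}\}$ under any one of three spectral conditions (Theorem 5.2). These cover all generators on at most four states and the class of [8, Theorem 10.1(iii)]. If $\gamma<\min\{2\lambda,\lambda_2\}$, the cost is determined up to constants at every large period (Theorem 5.1).

(3) For every irreducible irreversible $Q$, the best regular clock at most doubles the exponent (Theorem 5.3). No smaller factor works, and a strict loss occurs already on four states (Theorem 7.1).

(4) If $\gamma<\min\{2\lambda,\lambda_2\}$, gaps in $[\tau,\tau+e^{-\xi\tau}]$ attain the optimal exponent if and only if $\xi\le\gamma-\lambda$ (Corollary 6.2). This follows from bounds for arbitrary sets of allowed gaps (Theorem 6.1).

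**Scope.** The target is fully observed and known to the designer of the test, timing is exact, and the error level is fixed. Generators that satisfy none of the conditions in (2) receive bounds, including (1) and (3), but no general exact formula. We use two results without reproving them: the tilt lemma of [8] and Hoffman's error bound [5]. Both are stated in Section 4.

## 2. Setting

Throughout, $Q$ is an irreducible row generator on $n$ states with stationary law $\pi$, and $0<\alpha<1/2$ is fixed. Inner products and operator norms refer to $L^2(\pi)$. Put $D_\pi=\operatorname{diag}(\pi)$, $\Pi=\mathbf 1\pi^\top$ and $M^\sharp=D_\pi^{-1}M^\top D_\pi$. We assume $Q\ne Q^\sharp$. Every matrix satisfies $|M(x,y)|\le\|M\|\pi_y/\pi_{\min}$, and we use this without comment. The largest absolute entry is written $\|M\|_{\max}$.

**Definition 2.1** (Clocks and costs). A *clock* is a Borel set $G$ with $\tau\in G\subset[\tau,\infty)$. A *procedure* observes the stationary process at time zero and then after successive gaps in $G$. It chooses its gaps, its stopping time and its decision from the past record and private randomness. Let $N$ be the number of gaps used.

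The *null class* $\mathcal H$ consists of all deterministic labellings of finite stationary reversible continuous-time chains, reducible ones included. A procedure is *valid* if it stops and rejects with probability at most $\alpha$ under each member of $\mathcal H$, and with probability at least $1-\alpha$ under $Q$. Let $N_G$ be the infimum of $\mathbb E_QN$ over valid procedures, and put
$$N^*(\tau)=N_{[\tau,\infty)},\qquad N_{\rm reg}(\tau)=\inf_{t\ge\tau}N_{\{t\}}.$$

Thus $N^*$ is the cost studied in [1, 8]. The quantity $N_{\rm reg}\ge N^*$ is the cost of the best fixed frame rate.

Write $e^{tQ}=\sum_ze^{-zt}p_z(t)$, where $z$ runs over the eigenvalues of $-Q$ and each $p_z$ is a matrix polynomial. The time asymmetry is
$$A(t)=e^{tQ}-e^{tQ^\sharp}=\sum_ze^{-zt}\big(p_z(t)-p_z(t)^\sharp\big).$$
It does not vanish identically, so we may define
$$\beta=\min\{\operatorname{Re}z:\ p_z\ne p_z^\sharp\}>0.$$
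This is the damping called $\gamma_{\rm vis}$ in [1].

**Lemma 2.2** (Reversible levels). *The eigenvalues of $-Q$ with real part below $\beta$ are real and semisimple, and their spectral projectors are orthogonal. List them as $0=\lambda_0<\dots<\lambda_m$, with projectors $E_0=\Pi,\dots,E_m$. Put $\lambda_{m+1}=\beta$ and $F_k=I-\sum_{j\le k}E_j$. Then, for $0\le k\le m$ and $t,\tau\ge0$,*
$$\|e^{tQ}F_k\|\le C(1+t)^ne^{-\lambda_{k+1}t},\qquad\max_{\tau\le t\le\tau+1}\|A(t)\|\ge ce^{-\beta\tau}.\tag{1}$$

*Proof.* Sum over the eigenvalues with $\operatorname{Re}z<\beta$. The projector $E=\sum p_z(0)$ and the matrix $QE=\sum(p_z'(0)-zp_z(0))$ are real and fixed by $\sharp$. Hence $E$ is orthogonal and $Q$ is self-adjoint on its range. This proves the first assertion, and the Jordan form gives the first bound.

The functions $t\mapsto A(\tau+t)$ lie in one finite-dimensional space of exponential polynomials. The supremum over $[0,1]$ is a norm on this space, so it dominates every coefficient up to a constant. Choose $z$ with $\operatorname{Re}z=\beta$ such that $p_z-p_z^\sharp$ has leading term $Bt^l\ne0$. The coefficient of $t^le^{-zt}$ in $A(\tau+t)$ is $e^{-z\tau}B$, which gives the second bound. □

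**Definition 2.3** (Completion gaps). For $0\le k\le m$, let $\mathcal R_k$ be the set of $\pi$-reversible generators $R$ on the same $n$ states with $RE_j=-\lambda_jE_j$ for all $j\le k$. The *restricted gap* of $R$ is the minimum of $\langle w,-Rw\rangle$ over unit vectors $w\in\operatorname{ran}F_k$. Let $\Gamma_k$ be its supremum over $\mathcal R_k$. Put
$$\lambda=\lambda_1,\qquad\gamma=\Gamma_1,$$
with $\gamma=\infty$ if $m=0$. Any condition involving $\lambda_2$ includes the assumption $m\ge1$.

The number $\lambda$ is the spectral gap of $Q$. The irreducible generator $(Q+Q^\sharp)/2$ belongs to every $\mathcal R_k$, so $\Gamma_k>0$. Multiples of $\Pi-I$ show that $\Gamma_0=\infty$ and $\gamma\ge\lambda$.

*Remark* 2.4. In the class of [8, Theorem 10.1(iii)], Lemmas 3.1 and 10.2 of that paper identify its slow rate with $\lambda$, its $\gamma^*$ with $\gamma$, and its $\beta(Q)$ with $\lambda_2$. That class therefore satisfies $\gamma<\lambda_2$.

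## 3. Equilibrium models that imitate the record

Call a process a *reference model* if every valid procedure, applied to it, satisfies $\Pr\{N\le M,\ \text{reject}\}\le\alpha$ for all $M$. Every member of $\mathcal H$ is one. The first lemma is the relative-entropy argument of [1] and [8, Section 7.2].

**Lemma 3.1** (Information bound). *Suppose a reference model has initial label law $\pi$. Suppose that, after any record with gaps in $G$ ending in $x$, and for any next gap $t\in G$, the conditional law $q$ of its next label satisfies*
$$q(y)\ge\pi_y/2,\qquad|q(y)-e^{tQ}(x,y)|\le\varepsilon\pi_y\quad\text{for all }y.$$
*Then $N_G\ge h_\alpha/(2\varepsilon^2)$, where $h_\alpha=(1-2\alpha)\log\frac{1-\alpha}\alpha$.*

*Proof.* Bounding relative entropy by the chi-square divergence shows that each observed transition contributes at most $2\varepsilon^2$. The rules for timing and stopping are the same under both laws and contribute nothing. By the chain rule, the record truncated after $M$ gaps has relative entropy at most $2\varepsilon^2\mathbb E_QN$. Apply data processing to the event $\{N\le M,\ \text{reject}\}$ and let $M\to\infty$. □

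**Lemma 3.2** (Same-state comparators). *For $0\le k\le m$,*
$$\liminf_{\tau\to\infty}\tau^{-1}\log N^*(\tau)\ge2\min\{\Gamma_k,\lambda_{k+1}\}.$$

*Proof.* Take $R\in\mathcal R_k$ with restricted gap $g>0$. Then $e^{tR}\to\Pi$ and $e^{tQ}-e^{tR}=e^{tQ}F_k-e^{tR}F_k$. By (1), Lemma 3.1 applies for large $\tau$ with $\varepsilon=C(1+\tau)^ne^{-\min\{g,\lambda_{k+1}\}\tau}$. Let $g$ approach $\Gamma_k$. □

A same-state comparator must reproduce each slow mode with its full amplitude. A hidden model can use a small amplitude and compensate with a slightly slower rate. At a single lag, the two mechanisms give the same correlation.

**Lemma 3.3** (Telegraph models). *Put $a=\sqrt{\pi_{\min}}/(2n)$. Let $v_1,\dots,v_d$ be real orthonormal vectors orthogonal to $\mathbf 1$, and let $0<p_i\le\theta<a^2$. There is a reference model with initial label law $\pi$ and the following property. After any record with gaps at least $\tau$ ending in $x$, the law of the label after a further gap $t\ge\tau$ satisfies $q\ge\pi/2$ and*
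$$\frac{q(y)}{\pi_y}=1+\sum_ia^2\Big(\frac{p_i}{a^2}\Big)^{t/\tau}v_i(x)v_i(y)+O(\theta^2).\tag{2}$$
*The implied constant depends only on $\pi$.*

*Proof. Construction.* Let $\sigma_1,\dots,\sigma_d$ be independent stationary signs, where $\sigma_i$ flips at rate $r_i/2$ and
$$r_i=\tau^{-1}\log(a^2/p_i)>0.$$
Given the signs, draw the label at each snapshot independently from
$$q_\sigma(y)=\pi_y\Big(1+a\sum_i\sigma_iv_i(y)\Big).$$
This is a probability vector between $\pi/2$ and $3\pi/2$, because $|v_i(y)|\le\pi_{\min}^{-1/2}$. Its average over $\sigma$ is $\pi$.

*Approximation by equilibrium chains.* Write $\sigma^i$ for $\sigma$ with its $i$th sign flipped. Consider the chain on pairs $(\sigma,x)$, labelled by $x$, with transitions
$$(\sigma,x)\to(\sigma^i,y)\ \text{ at rate }\tfrac12r_i\,q_{\sigma^i}(y),\qquad(\sigma,x)\to(\sigma,y)\ \text{ at rate }\Lambda q_\sigma(y).$$
It satisfies detailed balance for $2^{-d}q_\sigma(x)$, so it belongs to $\mathcal H$. Its signs evolve as above, and its label is redrawn at every flip and at an additional rate $\Lambda$.

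For any procedure, the first $M$ transitions of this chain can be coupled with those of the telegraph model, with failure probability at most $Me^{-\Lambda\tau}$. Letting $\Lambda\to\infty$ shows that the telegraph model is a reference model.

*Prediction.* Over a gap $t\ge\tau$, the transition density of the signs relative to the uniform law is
$$\prod_i(1+\sigma_i\sigma_i'e^{-r_it})=1+O(\theta),$$
since $e^{-r_it}\le\theta/a^2$. Consequently, given all labels before the latest one, the signs at the latest snapshot have a density $f=1+O(\theta)$. At the initial snapshot $f=1$.

Let $\mathbb E_0$ denote the uniform average over signs. After the label $x$ is seen, Bayes' rule gives $\sigma_i$ the conditional mean
$$\frac{\mathbb E_0[\sigma_iq_\sigma(x)f(\sigma)]}{\mathbb E_0[q_\sigma(x)f(\sigma)]}=av_i(x)+O(\theta).$$
The next gap multiplies this mean by $e^{-r_it}=(p_i/a^2)^{t/\tau}=O(\theta)$. Substituting in $q_\sigma$ proves (2), and $q\ge\pi/2$ follows from $q_\sigma\ge\pi/2$. □

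At $t=\tau$, the coefficients in (2) are exactly the prescribed numbers $p_i$. At $t\ge2\tau$ they are $O(\theta^2)$. A regular clock with period $\tau$ has no access to the lags in between.

## 4. Separation at two lags

For a model in $\mathcal H$, let $J(t)$ be the matrix of joint label probabilities at lag $t$. Let $-H$ be its hidden generator and $V$ the lift of functions of the label to the hidden space. Then $H$ is self-adjoint and nonnegative in the hidden stationary inner product, and
$$f^\top J(t)g=\langle Vf,e^{-tH}Vg\rangle.$$
In particular, $J(t)$ is symmetric and positive semidefinite. For $\tau<t\le2\tau$, define
$$\Delta(\tau,t)=\inf_{\mathcal H}\ \max_{s\in\{\tau,t\}}\|J(s)-D_\pi e^{sQ}\|_{\max}.$$
Also put
$$\theta(\tau)=\|e^{\tau Q}-\Pi\|,\qquad\eta(\tau)=\inf\{\|e^{\tau Q}-K\|:\ K=K^\sharp\succeq0\}.$$

The operator $D_\pi^{-1}J(\tau)$ is an admissible $K$, and so is $\sum_{j\le m}e^{-\lambda_j\tau}E_j$. Hence
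$$\Delta(\tau,t)\ge c\,\eta(\tau),\qquad\tfrac12\|A(\tau)\|\le\eta(\tau)\le\|e^{\tau Q}F_m\|,\tag{3}$$
where $c>0$ depends only on $\pi$.

### 4.1. From separation to a test

**Lemma 4.1** (Tilt lemma; [8, Lemmas 6.2 and 10.3]). *Fix $t\in[\tau,2\tau]$ and symmetric scores $g_1,g_2$ on pairs of labels, bounded by one. At each step, choose the gap $\tau$ or $t$ by an independent fair coin, and score the transition by $g_1$ or $g_2$ accordingly. Suppose the stationary mean score is nonpositive under every member of $\mathcal H$. Then, under every member of $\mathcal H$, the sum $S_M$ of $M$ successive scores satisfies*
$$\mathbb Ee^{\zeta S_M}\le e^{32M\zeta^2},\qquad0\le\zeta\le1.$$

**Lemma 4.2** (Two-lag test). *Suppose $\theta(\tau)\le1/2$, and let $t\in(\tau,2\tau]$ belong to $G\cup\{2\tau\}$. Then $N_G\le C_\alpha\Delta(\tau,t)^{-2}$.*

*Proof.* A gap $2\tau$ can be produced by taking two gaps $\tau$ and discarding the middle snapshot. At the price of a factor two, we may therefore assume $t\in G$. Let $\Delta=\Delta(\tau,t)\in(0,1]$ and $\mu=\Delta/8$. We construct scores bounded by one with mean at least $\mu$ under $Q$, and reject when $S_M\ge M\mu/2$.

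*An antisymmetric discrepancy.* Suppose that, for some $s\in\{\tau,t\}$, the antisymmetric part of $D_\pi e^{sQ}$ has an entry at least $\Delta/2$, at position $(x,y)$. Use the constant gap $s$ and the score $g=\mathbf 1_{(x,y)}-\mathbf 1_{(y,x)}$. Its mean is at least $\Delta$ under $Q$ and zero under every null.

Under a null, let $f$ be the conditional mean of the score given the initial hidden state. By reversibility, its conditional mean given the final hidden state is $-f$. Scores $i\ge1$ steps apart therefore have covariance
$$-\langle f,e^{-(i-1)sH}f\rangle\le0.$$
Thus $\operatorname{Var}S_M\le M$, and the false-alarm probability is at most $4/(M\mu^2)$.

*A symmetric discrepancy.* Otherwise, the symmetrized pair of target matrices has distance at least $\Delta/2$ from the set of null pairs $(J(\tau),J(t))$. That set is convex, since $\mathcal H$ is closed under mixtures.

By separation, there are symmetric arrays $g_1^0,g_2^0$, with absolute entries summing to at most one, whose fair-coin mean under $Q$ exceeds its supremum $c_0$ over $\mathcal H$ by at least $\Delta/4$. Here $|c_0|\le1/2$. The scores $g_i=(g_i^0-c_0)/2$ satisfy the hypotheses of Lemma 4.1 and have mean at least $\mu$ under $Q$. Taking $\zeta=\mu/128$ bounds the false-alarm probability by $e^{-M\mu^2/512}$.

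*Power.* In both cases, the sampled kernel under $Q$ is within $1/2$ of $\Pi$ in norm, since $\theta$ is nonincreasing. Scores $i\ge1$ steps apart then have covariance at most $2^{-(i-1)}$ in absolute value, so $\operatorname{Var}_QS_M\le5M$. The probability of missing the threshold is at most $20/(M\mu^2)$. The choice
$$M=\big\lceil\mu^{-2}\max\{512\log(1/\alpha),\,20/\alpha\}\big\rceil$$
makes both errors at most $\alpha$. □

### 4.2. When a second lag determines the slow modes

We use Hoffman's theorem [5] in the following form. If the polyhedron $\{c\ge0:Lc=b\}$ is nonempty, there is a constant $C$ such that every $c\ge0$ lies within $C\|Lc-b\|$ of it.

**Lemma 4.3** (Separation). *Let $1\le k\le m$ and $\Gamma_k<b<\lambda_{k+1}$. There is $c>0$ such that, for all large $\tau$ and all $t\in(\tau,2\tau]$,*
$$\Delta(\tau,t)\ge c\min\Big\{e^{-b\tau},\ \frac{t-\tau}\tau e^{-\lambda_kt}\Big\}.$$

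*Proof.* Suppose not, and write $p=(t-\tau)/\tau\in(0,1]$. Then there is a sequence of null models, with $\tau\to\infty$, whose errors $\delta$ at the lags $\tau$ and $t$ satisfy
$$\delta\le e^{-b\tau},\qquad\delta e^{\lambda_kt}/p\to0.$$
Their label marginals are within $n\delta$ of $\pi$. Fix $s>0$ and pass to a subsequence along which $J(s)$ converges. The limit has the form $D_\pi K_s$, where $K_s$ is a $\pi$-reversible stochastic matrix.

*Slow modes.* Take a unit vector $u\in\operatorname{ran}E_j$ with $1\le j\le k$. Let $\nu$ be the spectral measure of $e^{\lambda_j\tau}e^{-\tau H}$ at $Vu$. The moments of $\nu$ of orders $0$, $1$ and $1+p$ all equal $1+O(\delta e^{\lambda_jt})$. Hence
$$\int\Big(1-y+\frac{y^{1+p}-y}p\Big)d\nu(y)\longrightarrow0.$$
For $y>0$ and $\tau\ge2s$,
$$1-y+\frac{y^{1+p}-y}p\ \ge\ 1-y+y\log y\ \ge\ (\sqrt y-1)^2\ \ge\ (y^{s/\tau}-1)^2.$$
In the middle inequality, the difference is $2z(z\log z-z+1)\ge0$ with $z=\sqrt y$. It follows that $\|(e^{-sH}-e^{-\lambda_js})Vu\|\to0$. Pairing with arbitrary lifted functions gives
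$$K_sE_j=e^{-\lambda_js}E_j\qquad(j\le k).\tag{4}$$

*Fast modes.* Take a unit vector $w\in\operatorname{ran}F_k$. By (1), $\langle Vw,e^{-\tau H}Vw\rangle\le Ce^{-b\tau}$. Hölder's inequality for its spectral measure gives
$$\langle Vw,e^{-sH}Vw\rangle\le\|Vw\|^{2(1-s/\tau)}(Ce^{-b\tau})^{s/\tau}.$$
In the limit,
$$\langle w,K_sw\rangle\le e^{-bs}.\tag{5}$$

*A forbidden completion.* The matrix $R_s=(K_s-I)/s$ is a $\pi$-reversible generator. By (4), it satisfies the linear equations defining $\mathcal R_k$ up to $O(s)$. By (5), $\langle w,-R_sw\rangle\ge b-b^2s/2$ for every unit $w\in\operatorname{ran}F_k$.

In the conductances $\pi_xR(x,y)$, $x<y$, the set $\mathcal R_k$ is a nonempty polyhedron. Hoffman's theorem supplies a member of $\mathcal R_k$ within $O(s)$ of $R_s$, with a constant depending only on $Q$. Thus $\Gamma_k\ge b-O(s)$, which is false for small $s$. □

## 5. The cost of a regular clock

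**Theorem 5.1** (A prescribed period).

(i) *There are $\theta_0,c,C>0$, depending only on $\pi$ and $\alpha$, such that $\theta(\tau)\le\theta_0$ implies*
$$\frac c{(\eta(\tau)+\theta(\tau)^2)^2}\le N_{\tau\mathbb N}\le N_{\{\tau\}}\le\frac C{\eta(\tau)^2}.$$

(ii) *If $\gamma<\min\{2\lambda,\lambda_2\}$, then for all large $\tau$, with constants depending on $Q$ and $\alpha$,*
$$N_{\tau\mathbb N}\asymp N_{\{\tau\}}\asymp\big(\eta(\tau)+e^{-2\lambda\tau}\big)^{-2}.$$
*If in addition $\beta>2\lambda$, both costs have order $e^{4\lambda\tau}$.*

Here $\tau\mathbb N=\{\tau,2\tau,\dots\}$ is the clock that may skip frames free of charge.

*Proof.* (i) The upper bound is Lemma 4.2 with $t=2\tau$, combined with (3).

For the lower bound, decompose the self-adjoint part of $e^{\tau Q}-\Pi$ as $K_+-K_-$, its positive and negative parts. Both $K_-$ and the antisymmetric part of $e^{\tau Q}$ have norm at most $\eta(\tau)$. Hence
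$$\|e^{\tau Q}-\Pi-K_+\|\le2\eta(\tau).$$
Apply Lemma 3.3 to the nonzero eigenvalues $p_i\le\theta(\tau)$ of $K_+$ and their eigenvectors, which are orthogonal to $\mathbf 1$.

At the gap $\tau$, the resulting prediction differs from that of $Q$ by $O(\eta+\theta^2)$. At the gaps $2\tau,3\tau,\dots$, both predictions differ from $\pi$ by $O(\theta^2)$. Lemma 3.1 gives the bound.

(ii) Since $m\ge1$, we have $\theta(\tau)=O(e^{-\lambda\tau})$, so (i) gives the lower bound. Choose $b$ with $\gamma<b<\min\{2\lambda,\lambda_2\}$. Lemma 4.3 gives $\Delta(\tau,2\tau)\ge ce^{-2\lambda\tau}$, and (3) gives $\Delta(\tau,2\tau)\ge c\eta(\tau)$. Lemma 4.2 now gives the upper bound. If $\beta>2\lambda$, then $\eta(\tau)=o(e^{-2\lambda\tau})$ by (1) and (3). □

Two consequences hold for every $Q$. By (1) and (3), $\eta(t)+\theta(t)^2$ is at most a polynomial times $e^{-\min\{\beta,2\lambda\}t}$. Also, some period $t\in[\tau,\tau+1]$ has $\eta(t)\ge ce^{-\beta\tau}$. Theorem 5.1(i) therefore yields
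$$2\min\{\beta,2\lambda\}\le\liminf_{\tau\to\infty}\frac{\log N_{\rm reg}(\tau)}\tau\le\limsup_{\tau\to\infty}\frac{\log N_{\rm reg}(\tau)}\tau\le2\beta.\tag{6}$$
If $1\le k\le m$ and $\Gamma_k<\lambda_{k+1}$, Lemmas 4.2 and 4.3 with $t=2\tau$ and $b\downarrow\Gamma_k$ give
$$\limsup_{\tau\to\infty}\frac{\log N_{\{\tau\}}}\tau\le2\max\{\Gamma_k,2\lambda_k\}.\tag{7}$$

**Theorem 5.2** (Regular exponent). *Suppose that $\beta\le2\lambda$, or $m\le1$, or $\gamma<\lambda_2$. Then*
$$\lim_{\tau\to\infty}\frac{\log N_{\rm reg}(\tau)}\tau=2\min\big\{\beta,\max\{\gamma,2\lambda\}\big\}.$$
*In particular, this holds for every irreducible irreversible generator on at most four states.*

*Proof.* If $\beta\le2\lambda$, which includes $m=0$, the limit is $2\beta$ by (6).

If $\gamma<\lambda_2$, Lemma 3.2 with $k=1$ and (6) give the lower bound $2\max\{\gamma,\min\{\beta,2\lambda\}\}$. Bounds (6) and (7) give the upper bound $2\min\{\beta,\max\{\gamma,2\lambda\}\}$. These agree because $\gamma<\beta$.

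The remaining case is $m=1$ and $\gamma\ge\lambda_2=\beta$. Here Lemma 3.2 and (6) give the limit $2\beta$.

Finally, irreversibility forces $\operatorname{ran}F_m$ to have dimension at least two. Thus $n\le4$ implies $m\le1$. □

When $\gamma<\beta\le2\lambda$ and $\gamma<\lambda_2$, the gain from symmetric scores found in [8] disappears entirely under a regular clock. For the generator $Q_4$ of that paper, $\gamma>2\lambda$ and nothing is lost.

**Theorem 5.3** (The cost is at most squared). *For every irreducible irreversible $Q$,*
$$\limsup_{\tau\to\infty}\frac{\log N_{\rm reg}(\tau)}\tau\le2\liminf_{\tau\to\infty}\frac{\log N^*(\tau)}\tau.$$

*Proof.* If $\Gamma_m\ge\beta$, Lemma 3.2 and (6) show that both costs have exponent $2\beta$.

Otherwise, let $k$ be the least index with $\Gamma_k<\lambda_{k+1}$. Then $k\ge1$ and $\Gamma_{k-1}\ge\lambda_k$. Applying Lemma 3.2 at the levels $k-1$ and $k$ gives
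$$\liminf_{\tau\to\infty}\tau^{-1}\log N^*(\tau)\ge2\max\{\Gamma_k,\lambda_k\}.$$
By (7), the left side of the theorem is at most $2\max\{\Gamma_k,2\lambda_k\}$. □

## 6. Irregular clocks and the jitter threshold

Let $G_\tau$ be a clock with minimum gap $\tau$. Its *irregularity* is
$$\rho(\tau)=\sup_{t\in G_\tau\cup\{2\tau\}}\Big(1-\frac\tau t\Big)e^{-\lambda(t-\tau)}.$$
It lies between $\frac12e^{-\lambda\tau}$ and $1$. A second gap makes $\rho$ large when it is distinguishable from $\tau$ but short enough for the slow mode to survive.

**Theorem 6.1** (General clocks). *Suppose $\gamma<\lambda_2$ and $-\tau^{-1}\log\rho(\tau)\to\chi$. Then*
$$2\max\{\gamma,\min\{\lambda+\chi,\beta\}\}\le\liminf_{\tau\to\infty}\frac{\log N_{G_\tau}}\tau\le\limsup_{\tau\to\infty}\frac{\log N_{G_\tau}}\tau\le2\max\{\gamma,\lambda+\chi\}.$$
*In particular, the exponent is $2\max\{\gamma,\lambda+\chi\}$ whenever $\lambda+\chi\le\beta$.*

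*Proof. Upper bound.* For $t>2\tau$, the expression defining $\rho$ is at most twice its value at $2\tau$. We can therefore choose $t\in(\tau,2\tau]$ in $G_\tau\cup\{2\tau\}$ where it is at least $\rho/4$. Then
$$\frac{t-\tau}\tau e^{-\lambda t}\ge\tfrac14\rho e^{-\lambda\tau}.$$
Apply Lemmas 4.2 and 4.3 with $k=1$, and let $b\downarrow\gamma$.

*Lower bound.* Lemma 3.2 gives $2\gamma$. For the other term, take an orthonormal eigenbasis $v_i$ of $\operatorname{ran}(E_1+\dots+E_m)$, with decay rates $\mu_i\ge\lambda$. Apply Lemma 3.3 with $p_i=e^{-\mu_i\tau}$ and $\theta=e^{-\lambda\tau}$. By (1),
$$\frac{e^{tQ}(x,y)}{\pi_y}=1+\sum_ip_i^{t/\tau}v_i(x)v_i(y)+O\big((1+t)^ne^{-\beta t}\big).$$
The coefficients here differ from those in (2) by
$$e^{-\mu_it}\big(a^{-2(t-\tau)/\tau}-1\big)\ge0.$$

For $t\in G_\tau$ with $t\le2\tau$, convexity bounds this difference by
$$a^{-2}\,\frac{t-\tau}\tau e^{-\lambda t}\le2a^{-2}\rho e^{-\lambda\tau}.$$
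For $t\ge2\tau$, it is at most $a^{-2}\theta^2$. Since $\theta^2\le2\rho e^{-\lambda\tau}$, Lemma 3.1 applies for large $\tau$ with
$$\varepsilon=C\big(\rho e^{-\lambda\tau}+\tau^ne^{-\beta\tau}\big).$$
This gives the lower bound $2\min\{\lambda+\chi,\beta\}$. □

The unrestricted clock has $\chi=0$. Thus $N^*$ has exponent $2\gamma$ whenever $\gamma<\lambda_2$, in agreement with [8, Theorem 10.1(iii)].

**Corollary 6.2** (Thresholds). *Suppose $\gamma<\min\{2\lambda,\lambda_2\}$.*

(i) *For $\xi\ge0$, the clock $[\tau,\tau+e^{-\xi\tau}]$ attains the optimal exponent $2\gamma$ if and only if $\xi\le\gamma-\lambda$.*

(ii) *For $\kappa>1$, the clock $\{\tau,\kappa\tau\}$ attains it if and only if $\kappa\le\gamma/\lambda$.*

*Proof.* The two clocks have $\chi=\min\{\xi,\lambda\}$ and $\chi=\lambda\min\{\kappa-1,1\}$, respectively. Since $\gamma<\beta$, Theorem 6.1 gives the exponent $2\gamma$ exactly when $\lambda+\chi\le\gamma$. Now use $\gamma<2\lambda$. □

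## 7. Explicit generators and sharpness of the factor two

Fix $L\ge2$. On the states $0,\dots,L-1,+,-$, define a stochastic matrix $P$ by a coin with success probability $2/3$. A failure sends every state to $0$. A success sends $i$ to $i+1$ for $i\le L-2$, sends $L-1$ to a uniformly chosen sign, and leaves each sign in place. This is the winning-streak chain [6] with its top state doubled.

With $r=(2/3)^L$, the stationary law is $\pi_i=\frac13(2/3)^i$ and $\pi_\pm=r/2$. Put
$$Q^{(L)}=2(P-I)+\tfrac13(\Pi-I).$$
All off-diagonal rates are positive. For $L=2$, in the order $0,1,+,-$,
$$Q^{(2)}=\frac1{27}\begin{pmatrix}-42&38&2&2\\21&-61&20&20\\21&2&-25&2\\21&2&2&-25\end{pmatrix}.$$

**Theorem 7.1** (Sharpness). *The generator $Q^{(L)}$ has real spectrum, and*
$$m=1,\qquad\lambda=1,\qquad\beta=\frac73,\qquad\gamma=\frac1{1-(2/3)^L}.$$
*For each fixed $L\ge2$, as $\tau\to\infty$,*
$$N_{\rm reg}(\tau)\asymp e^{4\tau},\qquad\frac{\log N^*(\tau)}\tau\longrightarrow\frac2{1-(2/3)^L}.$$
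*The ratio of the two exponents tends to $2$ as $L\to\infty$, so the constant in Theorem 5.3 is optimal.*

*Proof. Spectrum.* The vector $u=\mathbf 1_+-\mathbf 1_-$ satisfies $Pu=P^\sharp u=\frac23u$. It is therefore an eigenvector of $Q^{(L)}$ and of its adjoint, with eigenvalue $-1$.

The space $X=\{\mathbf 1,u\}^\perp$ consists of the mean-zero functions with $f(+)=f(-)$. Once the two signs are identified, the state after $L$ steps depends only on the last $L$ coins. Hence $P^L=0$ on $X$, and the only eigenvalue of $Q^{(L)}$ on $X$ is $-7/3$.

The stationary current from $+$ to $0$ equals $2\pi_+/3>0$, so $Q^{(L)}$ is irreversible. This identifies $m$, $\lambda$ and $\beta$.

*Completion gap.* The function $w=|u|-r$ belongs to $X$, has $\|w\|^2=r(1-r)$, and satisfies $|w_x-w_y|\le|u_x-u_y|$. Thus every $R\in\mathcal R_1$ obeys
$$\langle w,-Rw\rangle\le\langle u,-Ru\rangle=r,$$
which gives $\gamma\le1/(1-r)$.

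For equality, set $R(x,y)=\pi_y/(1-r)$ for all $x\ne y$, except that the rates between $+$ and $-$ are zero. This generator is reversible, satisfies $Ru=-u$, and acts on $X$ as $-I/(1-r)$.

*Costs.* We have $\gamma\le9/5<2\lambda<\beta=\lambda_2$. Theorem 5.1(ii) gives the regular cost, and Theorem 6.1 with $\chi=0$ gives the unrestricted exponent. □

For the four-state generator $Q^{(2)}$, the exponents are $18/5$ and $4$, and the critical jitter is $e^{-4\tau/5}$. Since the spectrum is real, no aliasing of frequencies is involved.

**Outlook.** Theorem 5.2 does not cover the case in which $m\ge2$, $\beta>2\lambda$ and $\gamma\ge\lambda_2$ all hold. There a hidden model may have to reproduce some slow levels with full amplitude while imitating others at a single lag. We do not determine the general exponent in that case. Bounds (6) and (7) and Theorem 5.3 still apply.

## 8. Relation to prior work

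The detection problem, the null class, the damping $\beta$ and the relative-entropy method come from Aznagulov [1]. That paper uses two random clocks to keep the generator identifiable and to avoid periods at which the asymmetry vanishes. Random sampling times have an earlier history in estimation [4]. Bauer, Seifert and van der Meer [3] study reconstruction from stroboscopic data with unlimited statistics, and give an example in which aliasing makes a driven ring indistinguishable from equilibrium. The loss proved here has a different cause: it occurs with real spectrum and at every large period.

The closest work is Petkov [8]. Reversible completions, symmetric two-lag scores and Lemma 4.1 are due to him. The slow-mode and fast-mode steps of Lemma 4.3 adapt his Sections 5 and 10, including the function $1-y+(y^{1+p}-y)/p$. Hoffman's theorem replaces his ordered certificate, which allows ties, multiplicities and several slow levels. The upper bound $2\max\{\gamma^*,2\lambda\}$ for his class is already in [8, Remark 10.4]. The matching obstruction, the sharp factor two and the jitter threshold are, to our knowledge, new.

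That agreement at two lags forces an eigenfunction of a reversible chain is also used in [2, Section 9]. Representing projected reversible dynamics by a slow hidden chain with independent emissions is familiar from molecular kinetics [7]. Lemma 3.3 tunes such a model to the sampling period and controls its prediction after every history.

## AI assistance disclosure

This note was written by an AI system, Anthropic's Claude. Its proofs have been neither machine-checked nor peer reviewed.
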